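# Standard errors and implicit joint designs in linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** What does a reported standard error assume about how treatment was assigned? Chen (2024) shows that a causal reading of a regression coefficient restricts each unit's probability of treatment. We show that the confidence interval around the coefficient restricts how assignments covary. Our only hypothesis on the design is that the interval has nominal coverage, at a single level, without a model for the outcomes. We assume no independence, no central limit theorem, and nothing about the regressors. Once a negligible share of assignments is discarded, coverage forces the reported variance to bound the design variance for all outcomes at once. The bound is an equality outside a vanishing fraction of directions. With a binary treatment, clustered standard errors therefore require approximate pairwise independence across clusters. For heteroskedasticity-robust standard errors we prove a matching converse. At significance levels below 8.3%, the restriction must also hold in the one assignment that is observed, so it can be refuted without outcome data. This threshold is sharp.

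## 1. Introduction

A regression table reports coefficients and standard errors. In a quasi-experiment, both are meant to be justified by the way treatment was assigned, with no model for the potential outcomes. The assignment process, or *design*, is rarely written down.

Chen (2024) recovers part of it from the coefficient. If the coefficient is a causal contrast for all potential outcomes, each unit's assignment probabilities must solve linear equations determined by the regression. He calls the solutions *implicit designs* and proposes using them for design-based inference. These equations involve one unit at a time, whereas uncertainty depends on the joint distribution of assignments. Independent, paired and clustered assignment can share an implicit design and call for different standard errors.

Existing work on the joint distribution starts from a design and finds a valid standard error. Examples include Lin (2013), Abadie, Athey, Imbens and Wooldridge (2020, 2023), Rambachan and Roth (2020), Athey and Imbens (2022), and Klosin and Roth (2026); see also *Two Routes to Validity* (2026). These results give sufficient conditions. They leave open whether a reported interval could be justified by some quite different design.

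We start from the interval and ask three questions.

(Q1) If it is valid by design, what must the joint design be?

(Q2) Can a single observed assignment contradict this?

(Q3) Are there common intervals that no design justifies?

For (Q1), Theorem 2.1 shows that Neyman's criterion, that the variance estimator be conservative in expectation, is *necessary* for coverage up to negligible terms. The theorem applies to any regression, any positive semidefinite sandwich variance and any design, with constants free of the sample size. It implies Chen's equations in mean square, together with new equations for pairs of units. Theorem 4.2 shows that, for robust standard errors, coverage places no further restriction on second moments.

For (Q2), restrictions on moments ordinarily say little about one draw. Here the answer depends on the critical value. When it exceeds $\sqrt3$, the *realized* regression weights must be uncorrelated across clusters, with probability tending to one (Theorem 3.1). When it is below $\sqrt3$, they need not be (Proposition 3.2). The 5% and 10% tests fall on opposite sides of this threshold.

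For (Q3), consider two-way fixed effects with staggered adoption, stable cohort shares and at least four periods. No joint design justifies robust standard errors there. With three periods, exactly one distribution of adoption dates does (Proposition 4.3).

The closest earlier results concern variances. Moulton (1986) and Barrios, Diamond, Imbens and Kolesár (2012) show how correlation in regressors and in outcomes combine to distort standard errors. Efron (1971) and Harshaw, Sävje, Spielman and Zhang (2024) measure a design's robustness by the top eigenvalue of its covariance, whose trace is fixed. We reuse that trace identity. Preinerstorfer and Pötscher (2016) study worst-case size when regressors are fixed and errors are random. To our knowledge, no earlier result derives restrictions on a general joint design from coverage alone.

Three ingredients come from elsewhere. Generic projections are Gaussian (Diaconis and Freedman, 1984). Bounds in probability become second-moment bounds after a change of measure, as in Nikishin–Maurey factorization (Maurey, 1974; see also Steinhardt, Charikar and Valiant, 2018). Those results lose a constant factor, and our conclusions require that factor to be one. Finally, the number $\sqrt3$ arises for Gaussian scale mixtures in Bakirov and Székely (2006) and Ibragimov and Müller (2010).

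Section 2 states the main theorem. Section 3 treats a single draw, Section 4 gives applications, and Section 5 concludes. Proofs are in Appendix A.

## 2. Coverage and implicit joint designs

There are $N$ observations. The vector $\mathbf W$ of all treatments is drawn from a *joint design* $\Pi$. Treatments may be binary, multivalued, continuous, or paths in a panel. The regressor matrix $\mathbf Z$ is any function of $\mathbf W$ and fixed covariates, and $M_{\mathbf Z}$ is its residual-maker matrix.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of singular values. Also $\langle A,B\rangle=\operatorname{tr}(AB)$, and $\circ$ is the entrywise product.

### 2.1. Weights and reported variances

The coefficient of interest is a weighted sum of the observed outcomes $y\in\mathbb R^N$. Let $u=u(\mathbf W)$ be its weight vector, scaled so that $\|u\|=1$. On the same scale, the squared standard error is a quadratic form $y'Vy$ with $V=V(\mathbf W)$. The $t$-statistic is
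$$t=\frac{u'y}{\sqrt{y'Vy}}.$$
Fix a critical value $z>0$ and put $\alpha=2\Phi(-z)$. The interval excludes zero when $|t|>z$. If the coefficient is undefined at some assignment, we take any unit vector $u$ and $V=0$ there.

**Example 2.1** (Sandwich variances). For a positive semidefinite kernel matrix $k$ with unit diagonal, let
$$V=M_{\mathbf Z}\,(k\circ uu')\,M_{\mathbf Z}.\tag{2.1}$$
Robust standard errors take $k=I$. Clustered standard errors take $k_{jl}=1$ within clusters and $k_{jl}=0$ across them. Newey–West standard errors take the Bartlett kernel. ■

We use three algebraic properties, stated with a tolerance $\delta\in[0,1]$.

**Assumption 2.1.** *For every assignment, $V\succeq0$, $Vu=0$, and $\operatorname{tr}V\le1+\delta$.*

The variance estimate is thus nonnegative, is unaffected by moving the outcome along the weights, and has at most a small upward bias under white noise. Every sandwich (2.1) satisfies this with $\delta=0$. So do the classical estimator, HC2, and the clustered estimator of Bell and McCaffrey (2002). The assumption does not involve the design.

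### 2.2. Justifying designs

Suppose treatment has no effect, so that $y$ does not depend on $\mathbf W$. An interval for any causal contrast should then cover zero. Let
$$\mathcal C=\Big\{c\in\mathbb R^N:\ \sum_j c_j^4\le N\Big\},$$
and let $g\sim\mathcal N(0,I_N)$ be independent of $\mathbf W$.

**Definition 2.1.** A design *justifies the interval to within $\delta$* if, for every $c\in\mathcal C$,
$$\mathrm P(|t|>z)\le\alpha+\delta\qquad\text{when } y=c+g.$$
A sequence of designs *justifies the interval* if this and Assumption 2.1 hold with $\delta\to0$.

This asks less than the usual design-based guarantee. It ignores heterogeneous effects, uses one level, and requires coverage only on average over the noise $g$. The noise excludes degenerate outcomes for which $t$-tests fail even in experiments. The vector $c$ is otherwise free. It may be clustered, spatially smooth, or aligned with the assignment probabilities. A weak requirement makes the necessary conditions below stronger.

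### 2.3. What coverage implies

**Theorem 2.1.** *For every $z>0$ and $\varepsilon>0$ there is a $\delta>0$, depending on nothing else, with the following property. Suppose Assumption 2.1 holds and $\Pi$ justifies the interval to within $\delta$.*

*(i) There is a reweighting $\Pi'$ of $\Pi$, within $\varepsilon$ of $\Pi$ in total variation, and a nonnegative diagonal matrix $D$ with $\operatorname{tr}D\le\varepsilon$, such that*
$$\mathbb E_{\Pi'}[uu']\ \preceq\ (1+\varepsilon)\,\mathbb E_\Pi[V]+D.\tag{2.2}$$

*(ii) Under $\Pi$ itself,*
$$\big\|\mathbb E[uu']-\mathbb E[V]\big\|_*\le\varepsilon.\tag{2.3}$$

For any outcome $c\in[-1,1]^N$, part (i) gives
$$\mathbb E_{\Pi'}[(u'c)^2]\le(1+\varepsilon)\,\mathbb E_\Pi[c'Vc]+\varepsilon.$$
The left side is the estimator's mean squared error, in units where white noise produces variance one. The same $\Pi'$ serves every outcome. Some reweighting is unavoidable, because a rare assignment can inflate a variance without affecting coverage.

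Part (ii) says that the bound is almost an equality. Since $\mathbb E[uu']$ has trace one, the total conservativeness across all directions is a negligible share of the total variance.

A single tail probability does not ordinarily bound a variance. It does here because outcomes can be mixed. White noise uses up the whole rejection budget $\alpha$ under every design. Adding a small multiple $ac$ of any other outcome changes the rejection probability by roughly
$$a^2\,z\varphi(z)\,\mathbb E\big[(u'c)^2-c'Vc\big],$$
so this expectation cannot be positive. The proof makes the expansion valid without moment conditions and then finds one reweighting for all $c$.

We now express (2.3) in assignment probabilities. Consider a cross-section of $n$ units with finitely many treatments and target $\lambda'\beta$, for a fixed $\lambda\ne0$. Let $\hat G=\mathbf Z'\mathbf Z/n$ and $G=\mathbb E\hat G$. Chen's *potential weights* are $\rho_i(w)=\lambda'G^{-1}\mathbf z(x_i,w)$, where $\mathbf z(x_i,w)$ is unit $i$'s regressor vector under treatment $w$.

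**Definition 2.2.** An *implicit joint design* of the regression and the kernel $k$ is a collection of one-unit and two-unit assignment probabilities satisfying, for all $i\ne j$,
$$\sum_w\pi_i(w)\rho_i(w)=0,\qquad (1-k_{ij})\sum_{w,w'}\pi_{ij}(w,w')\,\rho_i(w)\rho_j(w')=0.\tag{2.4}$$

The first equation is Chen's. The second comes from the standard error.

**Corollary 2.2.** *Suppose the regressors are bounded and of fixed dimension, $\lambda_{\min}(G)$ is bounded away from zero, and $\hat G-G\to_p0$. If the designs justify the interval based on (2.1), then they satisfy (2.4) on average. With $\rho_i=\rho_i(W_i)$,*
$$\sum_i(\mathbb E\rho_i)^2=o(n),\qquad \Big\|\big((1-k_{ij})\,\mathbb E[\rho_i\rho_j]\big)_{i,j}\Big\|_*=o(n).$$

## 3. Testing implicit joint designs

This section considers clustered standard errors, including robust ones as the case of singleton clusters. The regressions, clusterings and designs form an arbitrary sequence. Let $\ell$ be the largest value of $\sum_ju_j^2$ over a single cluster.

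A *cross-cluster statistic* is a quadratic form $u'Su$, where the matrices $S$ are nonrandom, symmetric, bounded in operator norm, and zero on all within-cluster entries. An example is the autocorrelation of the weights between neighboring clusters. Such statistics do not use outcome data.

Call outcomes *weakly dependent Gaussian* if $y\sim\mathcal N(0,\Sigma)$ is independent of $\mathbf W$ and the eigenvalues of $\Sigma$ are bounded away from zero and infinity. Their dependence need not respect the clusters.

**Theorem 3.1.** *Let $z>\sqrt3$, that is, $\alpha<2\Phi(-\sqrt3)\approx0.083$. The following are equivalent.*

*(i) For all weakly dependent Gaussian outcomes, $\limsup\mathrm P(|t|>z)\le\alpha$.*

*(ii) $\operatorname{tr}V\to_p1$, $\ell\to_p0$, and every cross-cluster statistic tends to zero in probability.*

*(iii) For all weakly dependent Gaussian outcomes, the law of $t$ given $\mathbf W$ converges in probability to $\mathcal N(0,1)$.*

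*Every sequence of designs that justifies the interval satisfies (i)–(iii).*

This answers (Q2). Choose $S$ and a threshold $x>0$ before seeing the assignment, and reject the design-based reading of the interval if $|u'Su|>x$. The chance of a false rejection tends to zero under *every* justifying design, however dependent. Condition (iii) adds that average coverage at one conventional level implies exact conditional coverage at all levels for these outcomes.

To see that $\sqrt3$ is sharp, regress the outcome on a constant and a binary treatment, with robust standard errors. Split the $n$ units into pairs and draw a fair sign $\epsilon$. Given $\epsilon$, assign the pairs independently, with treatment probability $1/2$ and within-pair correlation $\epsilon\varrho$. Unconditionally, the assignments are pairwise independent.

**Proposition 3.2.** *Fix $\varrho\in(0,1]$ and let $S$ be the adjacency matrix of the pairs. Then $|u'Su|\to_p\varrho$. If $z<\sqrt3$ and $\varrho\le1-z^2/3$, the design justifies the interval. If $z>\sqrt3$, it does not.*

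A within-pair correlation of $0.09$ is therefore compatible with a valid 90% interval and incompatible with a valid 95% interval. The example also shows that no condition on two-unit probabilities alone characterizes coverage.

**Remark 3.1** (Large groups). Under the conditions of Corollary 2.2, take robust standard errors and let $S$ indicate membership in common groups of size $o(n)$. Then $u'Su$ is the Moulton factor of the weights, and $S$ may be unbounded. On an event of probability tending to one, $\|V-I\circ uu'\|_*=O(1/n)$, so $\langle V,S\rangle\to1$ uniformly. Apply (2.2) to the design conditioned on that event. Markov's inequality gives $\limsup\mathrm P(u'Su>x)\le1/x$. A Moulton factor above 20 thus rejects all justifying designs at the 5% level. ■

## 4. Theoretical applications and examples

### 4.1. Cross-sections

#### 4.1.1. *Clustered and Newey–West standard errors*

**Proposition 4.1.** *In the setting of Corollary 2.2, let treatment be binary with $|\rho_i(1)-\rho_i(0)|$ bounded away from zero.*

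*(i) If the designs justify clustered standard errors, the matrix of covariances $\operatorname{Cov}(W_i,W_j)$, with within-cluster entries set to zero, has $\|\cdot\|_*$ norm $o(n)$.*

*(ii) If they justify Newey–West standard errors with a fixed number of lags, the same holds with singleton clusters.*

In particular, take any matching of units to units in other clusters. The sum of $|\pi_{ij}(1,1)-\pi_i(1)\pi_j(1)|$ over matched pairs is $o(n)$. Part (i) is a converse to the advice to cluster at the level of assignment (Abadie et al., 2023). It excludes negative correlation as well as positive, so ignoring fine stratification is not safe for all outcomes. Part (ii) shows that a fixed taper accommodates no more short-range correlation than robust standard errors do.

**Remark 4.1** (Few shocks). Suppose $u$ always lies in a fixed subspace of dimension $R$. This holds for a shift-share treatment built from $R$ shocks, with fixed additive controls. Pairing (2.3) with the projection on that subspace gives $R\,\mathbb E[\ell]\ge1-o(1)$. Hence no distribution of the shocks justifies clustering on many more than $R$ clusters of comparable weight. Adão, Kolesár and Morales (2019) document such over-rejection with independent shocks. ■

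#### 4.1.2. *Robust standard errors: a converse*

Consider the regression of Angrist (1998), of the outcome on a binary $W_i$ and controls $x_i$. Let the $x_i$ be bounded, of fixed dimension and include a constant, with $\lambda_{\min}(X'X/n)$ bounded away from zero. Let $M$ be the residual-maker of $X$ and put $\tilde W=M\mathbf W$.

Chen's implicit designs for this regression are the linear ones. Fix such a design $\pi\in\operatorname{span}(X)\cap[\eta,1-\eta]^n$, with $\eta>0$ constant, and let $\Omega=\operatorname{diag}(\pi_i(1-\pi_i))$. Call a sequence of matrices $\Sigma=M\Sigma M\succeq0$ *admissible* if, for some nonnegative diagonal $D$,
$$\Sigma\preceq M\Omega M+D,\qquad \operatorname{tr}D=o(n),\qquad \operatorname{tr}\Sigma=\operatorname{tr}\Omega+o(n).$$

**Theorem 4.2.** *(i) Suppose designs with marginals $\pi$ and $\hat G-G\to_p0$ justify the robust interval at some level. Then they are within $o(1)$, in total variation, of designs under which $\mathbb E[\tilde W\tilde W']$ is admissible.*

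*(ii) For every admissible $\Sigma$, there are designs with marginals $\pi$ and $\hat G-G\to_p0$ that justify the robust interval at every level and satisfy*
$$\sup_{c\in[-1,1]^n}\big|c'\big(\mathbb E[\tilde W\tilde W']-\Sigma\big)c\big|=o(n).$$

The matrix $M\Omega M$ is the covariance under independent assignment. As far as second moments go, then, a researcher who reports robust standard errors is assuming independent assignment, possibly balanced on $o(n)$ covariates. Those covariates may be unobserved. Every such pattern of balance is compatible with coverage, and no other departure is.

### 4.2. Panels

Consider $Y_{it}=\alpha_i+\gamma_t+\tau W_{it}+\epsilon_{it}$ in a balanced panel with $n\to\infty$, fixed $T\ge2$, and staggered adoption. Suppose the share of units first treated at date $t$ converges in probability to a constant $p_t$, for $t=2,\dots,T$. The remaining share $p_0$ is never or always treated. Assume at least two of these shares are positive, so that $\tau$ is identified. Use the robust variance multiplied by the degrees-of-freedom correction $T/(T-1)$.

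**Proposition 4.3.** *A sequence of joint designs with these shares that justifies the interval exists if and only if either $T=2$, or $T=3$ and $p_0=p_2=p_3=1/3$.*

Bertrand, Duflo and Mullainathan (2004) and Stock and Watson (2008) show that these standard errors can fail. Proposition 4.3 shows that for $T\ge4$ no dependence among adoption dates can rescue them. This is so even though random timing justifies the coefficient itself (Athey and Imbens, 2022).

## 5. Discussion and conclusion

A regression coefficient, read as design-based, commits the researcher to marginal assignment probabilities. Its confidence interval commits the researcher to pairwise probabilities as well. This follows from coverage alone, and at conventional levels it has consequences for the observed assignment.

*Choosing a standard error.* Cross-cluster statistics can be computed before outcomes are seen. If one is far from zero in a large sample, the researcher must either change the standard error or defend an assumption about outcomes.

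*Design-based inference.* Chen (2024) proposes redrawing treatment from the estimated implicit design. This needs a joint distribution, which the coefficient does not supply. Equations (2.4) give the pairwise restrictions that the researcher's own standard error already imposes.

*Limits.* We have not characterized the full joint law of justifying designs. Our characterizations are exact for second moments (Theorem 4.2) and for weakly dependent Gaussian outcomes (Theorem 3.1). The proof of Theorem 2.1 gives $\delta$ polynomial in $\varepsilon$, with an exponent too large for numerical use. The results do not cover deliberately inflated standard errors, few-cluster critical values, or variance estimators that can be negative.

## Appendix A. Proofs

Throughout, $\xi\sim\mathcal N(0,1)$, $\kappa=z\varphi(z)$, and $h(v)=2\Phi(-z\sqrt v)$. The function $h$ is convex on $[0,\infty)$, with $h(1)=\alpha$, $h'(1)=-\kappa$ and $h''(1)>0$. In A.1, constants $C$ depend only on $z$ and may change from line to line.

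### A.1. Results in Section 2

For a sandwich (2.1), write $B=k\circ uu'$ and $H=I-M_{\mathbf Z}$. Then $B\succeq0$, $\operatorname{tr}B=1$, and $B-V=HB+M_{\mathbf Z}BH$. Since $\|HB\|_*\le\|HB^{1/2}\|_F\|B^{1/2}\|_F$, we obtain the standard "gentle measurement" bound
$$\|V-k\circ uu'\|_*\le2\sqrt{1-\operatorname{tr}V}.\tag{A.1}$$

**Lemma A.1.** *Under Assumption 2.1, if $\mathrm P(|t|>z)\le\alpha+\delta$ when $y=g$, then*
$$\mathbb E\big[(\operatorname{tr}V-1)^2+\|V\|_F^2\big]\le C\delta.$$

*Proof.* Since $Vu=0$, the variables $u'g$ and $R=g'Vg$ are independent given $\mathbf W$. The rejection probability is therefore $\mathbb Eh(R)$. By convexity and $h''(1)>0$,
$$h(v)\ge\alpha-\kappa(v-1)+C^{-1}\min\{(v-1)^2,1\}.$$
As $\mathbb ER\le1+\delta$, it follows that $\mathbb E\min\{(R-1)^2,1\}\le C\delta$.

Given $\mathbf W$, the second moment of $R-1$ is $m=(\operatorname{tr}V-1)^2+2\|V\|_F^2\le9$. Its fourth moment is at most $81m^2$, by hypercontractivity for Gaussian polynomials of degree two. The Paley–Zygmund inequality gives $(R-1)^2\ge m/2$ with conditional probability at least $1/324$. Hence $\mathbb Em\le C\delta$. □

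**Lemma A.2.** *For $q\ge0$ and $0\le s\le x^2$,*
$$\mathrm P\big(|\xi+x|>z\sqrt{1+q}\big)\ge\alpha+\kappa(s-q)-Cs(s+q).$$

*Proof.* Let $\chi=z\sqrt{1+q}$. The probability is $F(x)=\Phi(x-\chi)+\Phi(-x-\chi)$. This function is even and increases in $|x|$. It has $F''(0)=2\chi\varphi(\chi)$, and its fourth derivative is bounded uniformly in $\chi$. Thus
$$F(x)\ge F(\sqrt s)\ge h(1+q)+s\chi\varphi(\chi)-Cs^2.$$
Convexity gives $h(1+q)\ge\alpha-\kappa q$. Also $|\chi\varphi(\chi)-\kappa|\le C|\chi-z|\le Cq$. □

**Proof of Theorem 2.1.** It suffices to take $\varepsilon$ small and $\delta=\varepsilon^{24}$, and to prove the conclusions with $C\varepsilon$ in place of $\varepsilon$. Write $\bar V=\mathbb EV$.

*Step 1: one outcome.* Fix $c\in\mathcal C$, and put $y=c+g$ and $Q=c'Vc$. Then
$$\mathbb E\big[(y'Vy-1-Q)^2\mid\mathbf W\big]=(\operatorname{tr}V-1)^2+2\|V\|_F^2+4c'V^2c.$$
Use $c'V^2c\le\|V\|_FQ$, the inequality $4Q\le(1+Q)^2$, and Lemma A.1 to get
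$$\mathbb E\Big(\frac{y'Vy}{1+Q}-1\Big)^2\le C\sqrt\delta=C\varepsilon^{12}.$$
So, outside an event of probability $C\varepsilon^4$,
$$y'Vy\le(1+Q)(1+\varepsilon^4)=:1+q.$$
Given $\mathbf W$, we have $u'y\sim\mathcal N(u'c,1)$. Apply Lemma A.2 with $s=\min\{(u'c)^2,\varepsilon\}$:
$$\alpha+\delta\ge\alpha+(\kappa-C\varepsilon)\mathbb Es-(\kappa+C\varepsilon)\mathbb Eq-C\varepsilon^4.$$
Rearranging,
$$\mathbb E\min\{(u'c)^2,\varepsilon\}\le(1+C\varepsilon)\,c'\bar Vc+C\varepsilon^4.\tag{A.2}$$

*Step 2: mixtures of outcomes.* Let $\mathcal S=\{S\succeq0:S_{jj}\le1\text{ for all }j\}$. For $S\in\mathcal S$, draw $c\sim\mathcal N(0,\varepsilon^3S)$ independently of $\mathbf W$. By Markov's inequality, $\mathrm P(c\notin\mathcal C)\le3\varepsilon^6$. For such $c$, the left side of (A.2) is at most $\varepsilon$ and the right side is nonnegative.

Average (A.2) over $c$ and divide by $\varepsilon^3$. With $v=u'Su$ and $\xi$ independent of $\mathbf W$,
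$$\mathbb E\min\{v\xi^2,\varepsilon^{-2}\}\le(1+C\varepsilon)\langle\bar V,S\rangle+C\varepsilon.$$
Let $\bar v=\min\{v,1/\varepsilon\}$. Since $\min\{a,b\}\ge a-a^2/b$, the left side is at least
$$\mathbb E[\bar v-3\varepsilon^2\bar v^2]\ge(1-3\varepsilon)\mathbb E\bar v.$$
Hence, for a constant $C_1$ and every $S\in\mathcal S$,
$$\mathbb E\min\{u'Su,1/\varepsilon\}\le(1+C_1\varepsilon)\langle\bar V,S\rangle+C_1\varepsilon.\tag{A.3}$$

*Step 3: one reweighting for all outcomes.* For a function $\phi=\phi(\mathbf W)\in[0,1]$, define
$$A_\phi=\mathbb E[\phi\,uu']-(1+C_1\varepsilon)\bar V,\qquad L(\phi,S)=\langle A_\phi,S\rangle+\varepsilon^{-1}\mathbb E[1-\phi].$$
Minimizing pointwise over $\phi$ shows that (A.3) is the statement $\max_S\min_\phi L\le C_1\varepsilon$.

The set $\mathcal S$ is compact and convex. The set of functions $\phi$ is convex and weak-* compact in $L^\infty(\Pi)$. The function $L$ is affine and continuous in each argument. By the minimax theorem, a single $\phi$ satisfies $L(\phi,S)\le C_1\varepsilon$ for all $S\in\mathcal S$.

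Taking $S=0$ gives $\mathbb E[1-\phi]\le C_1\varepsilon^2$. We also have $\max_{\mathcal S}\langle A_\phi,S\rangle\le C_1\varepsilon$. This semidefinite program is strictly feasible at $S=I/2$, so its dual is attained. There is thus a nonnegative diagonal $D$ with $A_\phi\preceq D$ and $\operatorname{tr}D\le C_1\varepsilon$.

Let $\Pi'$ have density $\phi/\mathbb E\phi$ with respect to $\Pi$. Its total variation distance from $\Pi$ is at most $\mathbb E[1-\phi]$. Dividing $A_\phi\preceq D$ by $\mathbb E\phi$ proves (i).

*Step 4: traces.* The matrix $\Gamma=D-A_\phi$ is positive semidefinite, and
$$\operatorname{tr}\Gamma\le C_1\varepsilon+(1+C_1\varepsilon)(1+\delta)-\mathbb E\phi\le C\varepsilon.$$
Now
$$\mathbb E[uu']-\bar V=\mathbb E[(1-\phi)uu']+C_1\varepsilon\bar V+D-\Gamma.$$
Each of the four matrices on the right is positive semidefinite with trace at most $C\varepsilon$. This proves (ii). □

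For justifying sequences, (2.3) and Lemma A.1 also give
$$\|\mathbb E[uu']\|\le\mathbb E\|V\|_F+o(1)\to0.\tag{A.4}$$

**Proof of Corollary 2.2.** When $\hat G$ is invertible, $u=\mathbf Z\hat G^{-1}\lambda/(n\lambda'\hat G^{-1}\lambda)^{1/2}$. Define $\tilde u$ in the same way with $G$ in place of $\hat G$, so that $\tilde u_i=\rho_i/(n\lambda'G^{-1}\lambda)^{1/2}$. Both vectors have bounded norm and $\|u-\tilde u\|\to_p0$. Thus $\mathbb E\|uu'-\tilde u\tilde u'\|_*\to0$.

By (A.4), $\|\mathbb E\tilde u\|^2\le\|\mathbb E[\tilde u\tilde u']\|\to0$. This is the first claim.

By (2.3), (A.1) and Lemma A.1, $\|\mathbb E[uu'-k\circ uu']\|_*\to0$. Entrywise multiplication by $k$ preserves positive semidefiniteness and trace, so it contracts $\|\cdot\|_*$ on symmetric matrices. We may therefore replace $u$ by $\tilde u$, which gives the second claim. □

### A.2. Results in Section 3

Let $\psi(v)=2\Phi(-z/\sqrt v)$, the rejection probability of a $\mathcal N(0,v)$ statistic. Then $\psi'>0$ and
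$$\psi''(v)=\psi'(v)\,\frac{z^2-3v}{2v^2}.\tag{A.5}$$
For $y\sim\mathcal N(0,\Sigma)$, the conditional variance of $y'Vy$ is at most $2\|\Sigma\|^2\|V\|_F^2$. So for bounded $\Sigma$,
$$\|V\|_F\to_p0\quad\Longrightarrow\quad y'Vy=\langle V,\Sigma\rangle+o_p(1).\tag{A.6}$$

**Proof of Theorem 3.1.** For a cluster kernel, $\|k\circ uu'\|=\ell$.

*(i) implies (ii).* Take $\Sigma=I$. Lemma A.1 gives $\operatorname{tr}V\to_p1$ and $\|V\|_F\to_p0$. Then (A.1) gives $\ell\to_p0$.

Let $S$ vanish within clusters, scaled so that $\|S\|\le1$. Since $\langle k\circ uu',S\rangle=0$, (A.1) gives $\langle V,S\rangle\to_p0$. Fix $b\in(0,1/15]$ with $1+b<z^2/3$, and take $\Sigma=I\pm bS$. By (A.6), $y'Vy\to_p1$. The two rejection probabilities are therefore
$$\mathbb E\,\psi(1\pm b\,u'Su)+o(1).$$
By (A.5), $\psi''\ge c_0>0$ on $[1-b,1+b]$. The average of the two probabilities is thus at least
$$\alpha+\tfrac12c_0b^2\,\mathbb E[(u'Su)^2]+o(1).$$
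Condition (i) forces $\mathbb E[(u'Su)^2]\to0$.

*(ii) implies (iii).* We have $\|V\|_F^2\le\ell\to_p0$. The matrix $\Sigma-k\circ\Sigma$ is bounded and vanishes within clusters. Using (A.6), (A.1) and (ii) in turn,
$$y'Vy=u'(k\circ\Sigma)u+o_p(1)=u'\Sigma u+o_p(1).$$
So $t=u'y/\sqrt{u'\Sigma u}+o_p(1)$, and the leading term is standard normal given $\mathbf W$.

That (iii) implies (i) is immediate.

*Justification implies (ii).* The first part of the proof used only $\Sigma=I$ and $\Sigma=I\pm bS$. The former is the case $c=0$. With $\operatorname{tr}V\le\sqrt N\|V\|_F$, it also shows that $N\to\infty$.

For the latter, put $a=b/(1-b)\le1/14$ and draw $c\sim\mathcal N(0,a(I\pm S))$. Then $c+g$ has covariance proportional to $I\pm bS$, and $t$ is scale invariant. The $\ell_4$ norm of $c$ has mean at most $(12a^2N)^{1/4}\le N^{1/4}/2$. Its variance is at most $2a$, by the Gaussian Poincaré inequality. Thus $\mathrm P(c\in\mathcal C)\to1$, and both rejection probabilities are at most $\alpha+o(1)$. □

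To verify that a design is justifying, we condition on $g$. In the setting of Section 4.1.2, call a sequence of outcomes *regular* if $\sum_iy_i^4\le40n$ and $\|My\|^2\ge n/2$. Uniformly in $c\in\mathcal C$, the outcome $c+g$ satisfies these bounds with probability tending to one. It therefore suffices to bound the limiting rejection probability along every regular sequence.

**Lemma A.3.** *In the setting of Section 4.1.2, suppose the marginals are $\pi$ and $\|\operatorname{Cov}(\mathbf W)\|=O(1)$. Then $\hat G-G\to_p0$. For regular outcomes, $e=My$ satisfies $\sum_ie_i^4=O(n)$, and*
$$t=\frac{e'(\mathbf W-\pi)}{\sqrt{e'\Omega e}}+o_p(1).$$

*Proof.* The entries of $I-M$ are $O(1/n)$, which gives the bound on $e$. By Chebyshev's inequality, $X'(\mathbf W-\pi)/n\to_p0$. Hence $\hat G-G\to_p0$ and $\max_i|\tilde W_i-(W_i-\pi_i)|\to_p0$. Also $e'(\mathbf W-\pi)=O_p(\sqrt n)$, so the coefficient $\hat\tau$ tends to zero in probability. We have
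$$t=\frac{e'(\mathbf W-\pi)}{\big(\sum_i\tilde W_i^2(e_i-\hat\tau\tilde W_i)^2\big)^{1/2}}.$$
Up to $o_p(n)$, the sum in the denominator equals
$$\sum_i(W_i-\pi_i)^2e_i^2=e'\Omega e+\sum_i(1-2\pi_i)e_i^2(W_i-\pi_i).$$
The last term has mean zero and variance $O(n)$, while $e'\Omega e$ is of order $n$. □

**Proof of Proposition 3.2.** The law of large numbers, applied given $\epsilon$, yields $u'Su-\epsilon\varrho\to_p0$. Theorem 3.1 then gives the claim for $z>\sqrt3$.

For a regular outcome, put $\theta=e'Se/\|e\|^2\in[-1,1]$. Apply Lemma A.3 and Lindeberg's theorem over pairs, given $\epsilon$. The rejection probability is
$$\tfrac12\psi(1+\varrho\theta)+\tfrac12\psi(1-\varrho\theta)+o(1).$$
If $\varrho\le1-z^2/3$, then $\psi$ is concave on $[1-\varrho,1+\varrho]$ by (A.5). The probability is then at most $\alpha+o(1)$. □

### A.3. Results in Section 4

**Proof of Proposition 4.1.** We have $\rho_i=\rho_i(0)+d_iW_i$, with $|d_i|$ bounded away from zero. By Corollary 2.2, the rank-one matrix $(\mathbb E\rho_i\,\mathbb E\rho_j)$ has trace $o(n)$. Subtract its contribution and rescale by $\operatorname{diag}(d_i)^{-1}$. This shows that
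$$\Delta_{ij}=(1-k_{ij})\operatorname{Cov}(W_i,W_j)$$
satisfies $\|\Delta\|_*=o(n)$, which is (i).

For (ii), let $k_r<1$ be the kernel weight at lag $r\ne0$. Let $\Delta^{(r)}$ retain only the $r$th diagonal of $\Delta$. Then $\|\Delta^{(r)}\|_*\le\|\Delta\|_*$. The off-diagonal part of $\operatorname{Cov}(\mathbf W)$ equals
$$\Delta+\sum_{r\ne0}\frac{k_r}{1-k_r}\Delta^{(r)},$$
and the sum has a fixed number of nonzero terms. □

**Proof of Theorem 4.2(i).** Let $\hat\pi=\mathbf W-\tilde W$ and $s=\operatorname{tr}\Omega$. Gram consistency gives an event of probability tending to one on which $\max_i|\hat\pi_i-\pi_i|=o(1)$ uniformly. Condition the design on this event. It still justifies the interval.

Now $\|\tilde W\|^2=\sum_i\hat\pi_i(1-\hat\pi_i)=s(1+o(1))$ uniformly, and $u=\tilde W/\|\tilde W\|$. The matrix $\Lambda=\operatorname{diag}(\tilde W_i^2)$ satisfies $\|\Lambda\|\le1$ and $\|\mathbb E\Lambda-\Omega\|\to0$. Moreover,
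$$V=(M-uu')\Lambda(M-uu')/\|\tilde W\|^2.$$
For a unit vector $c$,
$$\|\Lambda^{1/2}(M-uu')c\|\le\|\Lambda^{1/2}Mc\|+|u'c|.$$
By (A.4), the last term tends to zero in mean square, uniformly in $c$. Hence $s\,\mathbb EV\preceq M\Omega M+o(1)I$.

Multiplying (2.2) by $s(1+o(1))$ gives $\mathbb E_{\Pi'}[\tilde W\tilde W']\preceq M\Omega M+D$, for a new diagonal $D$ with $\operatorname{tr}D=o(n)$. The trace of the left side is $s+o(n)$. □

**Proof of Theorem 4.2(ii).** Write $\Sigma\simeq\Sigma'$ when $c'(\Sigma-\Sigma')c=o(n)$ uniformly on $[-1,1]^n$.

*Step 1: a normal form.* We show that
$$\Sigma\simeq M\Omega^{1/2}(I-A)\Omega^{1/2}M,\qquad 0\preceq A\preceq I,\qquad \max_iA_{ii}\le\theta,\tag{A.7}$$
for some $A$ and some positive $\theta\to0$.

Let $P$ project on the coordinates with $D_{ii}\le(\operatorname{tr}D/n)^{1/2}$. It omits $o(n)$ coordinates. Put $\Sigma_1=MP\Sigma PM$.

For $c\in[-1,1]^n$, the vector $Mc$ has bounded entries. By admissibility, the quadratic form of $\Sigma$ is $O(n)$ at $Mc$ and $o(n)$ at $(I-P)Mc$. The Cauchy–Schwarz inequality gives $\Sigma\simeq\Sigma_1$.

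The omitted diagonal entries of $\Sigma$ sum to $o(n)$, and $\|P\Sigma P\|=O(1)$. Since $I-M$ has bounded rank, $\operatorname{tr}\Sigma_1=\operatorname{tr}\Omega+o(n)$.

Leverages are $O(1/n)$, so $\|MPM-PM\|=\|(I-M)(I-P)M\|=o(1)$. It follows that
$$\Sigma_1\preceq MP\Omega PM+o(1)M\preceq(1+o(1))M\Omega M.$$
Divide $\Sigma_1$ by this last factor. Then $\Delta=M\Omega M-\Sigma_1$ satisfies $0\preceq\Delta\preceq M\Omega M$ and $\operatorname{tr}\Delta=o(n)$. With $^+$ denoting the pseudoinverse, let
$$A=\Omega^{1/2}(M\Omega M)^+\Delta\,(M\Omega M)^+\Omega^{1/2}.$$
Then $0\preceq A\preceq I$, $\operatorname{tr}A=o(n)$, and $M\Omega^{1/2}A\Omega^{1/2}M=\Delta$.

Finally, set to zero the $o(n)$ rows and columns with $A_{ii}>\theta:=(\operatorname{tr}A/n)^{1/2}+1/n$. This changes the quadratic form of $A$ on bounded vectors by $o(n)$, and (A.7) follows.

*Step 2: the design.* Let $B=I-(I-A)^{1/2}$. Then $B^2\preceq B\preceq A$, so $\sum_jB_{ij}^2\le\theta$ for every $i$. Put $\sigma_i=\Omega_{ii}^{1/2}$, $b=\theta^{1/4}$ and $\gamma=b/\eta$.

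Draw independent $W_i^0\sim\text{Bernoulli}(\pi_i)$ and let $\zeta_i=(W_i^0-\pi_i)/\sigma_i$. Define
$$f_i=b\tanh\big((B\zeta)_i/b\big),\qquad p_i=(1-\gamma)W_i^0+\gamma\pi_i-\sigma_i(f_i-\mathbb Ef_i).$$
The last term is at most $b=\gamma\eta$ in absolute value. For large $n$ we therefore have $p_i\in[0,1]$ and $|p_i-W_i^0|\le2\gamma$.

Given $\mathbf W^0$, draw the $W_i\sim\text{Bernoulli}(p_i)$ independently. The marginals are exactly $\pi$.

*Step 3: linear statistics.* Fix $e\in\mathbb R^n$, and let $a=\Omega^{1/2}e$ and $r(x)=x-b\tanh(x/b)$. With $F=\sum_ia_i\,r((B\zeta)_i)$,
$$e'(\mathbf W-\pi)=a'(I-B)\zeta-\gamma a'\zeta+(F-\mathbb EF)+e'(\mathbf W-p).$$
The second and fourth terms have mean square $O(\gamma)\|e\|^2$.

For the third, note that $|r'(x)|\le|x|/b$ and $|r''|\le2/b$. Let $v_i=a_i\,r'((B\zeta)_i)$. By Taylor's theorem, resampling $\zeta_j$ changes $F$ by at most
$$C|(Bv)_j|+Cb^{-1}\sum_i|a_i|B_{ij}^2,$$
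where $C$ depends on $\eta$. We have $\mathbb E\|Bv\|^2\le\theta b^{-2}\|a\|^2$ and $\|B\circ B\|\le\theta$. The Efron–Stein inequality gives $\operatorname{Var}F\le C\sqrt\theta\,\|a\|^2$.

Therefore, uniformly in $e$,
$$\mathbb E\big[e'(\mathbf W-\pi)-a'(I-A)^{1/2}\zeta\big]^2=o(\|e\|^2).\tag{A.8}$$
Taking $e=Mc$ and using (A.7) shows that $\mathbb E[\tilde W\tilde W']\simeq\Sigma$. Also $\|\operatorname{Cov}(\mathbf W)\|=O(1)$, so Lemma A.3 applies.

For a regular outcome and $e=My$, the entries of $(I-B)a$ are at most $\max_i|a_i|+\sqrt\theta\|a\|=o(\sqrt n)$. By (A.8) and Lindeberg's theorem, every subsequential limit of $t$ is centered normal. Its variance is a limit of $a'(I-A)a/\|a\|^2\le1$. The design thus justifies the interval at every level. □

**Proof of Proposition 4.3.** Let $J=I_T-\mathbf 1\mathbf 1'/T$. The diagonal entries of $M_{\mathbf Z}$ are at most $(T-1)/T$, so Assumption 2.1 holds.

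Let $w\in\{0,1\}^T$ be a treatment path drawn according to the limiting shares, and put $\Gamma=\operatorname{Cov}(Jw)\ne0$. Write $u_i\in\mathbb R^T$ for unit $i$'s weights. They are proportional to its two-way demeaned treatment path. Hence
$$\sum_iu_iu_i'\to_p\Gamma/\operatorname{tr}\Gamma,\qquad\max_{i,t}u_{it}^2=O_p(1/n).$$

The matrix $M_{\mathbf Z}$ differs from $I_n\otimes J$ by a projection of rank at most $T$. So $V$ is within $o_p(1)$, in $\|\cdot\|_*$, of the block-diagonal matrix with blocks $\frac T{T-1}J\operatorname{diag}(u_{it}^2)J$.

Suppose the designs justify the interval. Summing the diagonal blocks in (2.3) and using bounded convergence gives
$$\Gamma=\frac T{T-1}\,J\operatorname{diag}(\Gamma_{11},\dots,\Gamma_{TT})\,J.$$
The $(t,t)$ entry reduces to $\Gamma_{tt}=\operatorname{tr}\Gamma/T$. Substituting back yields $\Gamma=\nu J$ for some $\nu>0$. Equivalently, $\operatorname{Var}(w_s-w_t)=2\nu$ for all $t<s$. That is,
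$$q(1-q)=2\nu\qquad\text{for every }q=p_{t+1}+\dots+p_s.$$
In particular, every $p_t$ is positive.

If $T\ge4$, the quadratic would have three distinct roots $p_2<p_2+p_3<p_2+p_3+p_4$, which is impossible. If $T=3$, then $p_2$ and $p_3$ both equal the smaller root, and their sum is the larger root. The two roots sum to one, so $p_2=p_3=1/3$.

Conversely, in the listed cases $\Gamma=\nu J$. Draw the treatment paths independently with the given shares. Condition on $g$ as before, and let $e$ be the two-way demeaned outcome.

The numerator of $t$ is $\sum_ie_i'(\mathbf W_i-\mathbb E\mathbf W_i)$. It has variance $\nu\|e\|^2$ and satisfies Lindeberg's condition. As in Lemma A.3, the squared denominator is
$$\frac T{T-1}\sum_{i,t}\Gamma_{tt}e_{it}^2+o_p(n)=\nu\|e\|^2+o_p(n).$$
So $t$ is asymptotically standard normal. □
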